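# One Bit per Discovery: When Reconstructability Makes Knockoffs Powerless

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spector and Janson (2022) showed that knockoffs can lose all power when the features can be reconstructed from the other features and the knockoffs, and they proposed minimizing either of two measures of reconstructability. We ask which measure determines the power of the *best* feature statistic. We answer this for arbitrary Gaussian designs and Gaussian knockoffs, in linear models with random symmetric coefficients and well-separated feature–knockoff pairs. The optimal power is an explicit function of the size of one set, the *reconstructable core*. This is the set of non-nulls whose conditional entropy given the knockoffs falls furthest short of one bit per feature. In particular, exact reconstructability of every feature can be harmless. In a random $k$-factor model with $m$ non-nulls, however, SDP knockoffs pass from no power to full power at $4^{(1+o(1))m/k}$ observations. We also show that reconstruction is a computational barrier. Under the learning with errors assumption, there are factor models in which exhaustive search has full power with SDP knockoffs while every polynomial-time statistic has arbitrarily small power.

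## 1 Introduction

The knockoff filter (Barber and Candès, 2015; Candès et al., 2018) controls the false discovery rate by comparing each feature with a synthetic copy. The analyst chooses both the copies and the statistic that makes the comparison. Spector and Janson (2022) found that the first choice can doom the second. For equicorrelated features, the standard semidefinite programming (SDP) knockoffs can reproduce the features' effect on the response, and every permutation invariant statistic is then powerless. Their remedies are minimum variance-based reconstructability (MVR) and maximum entropy (ME) knockoffs.

This leaves open when reconstruction does irreparable harm. SDP knockoffs are singular whenever the correlation matrix has an eigenvalue below $1/2$, and the MVR and ME losses are then infinite. Yet the proof of powerlessness relies on the symmetry of equicorrelated blocks. Given a design and its knockoffs, which features are lost to every statistic? And can the remaining features be found efficiently?

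### 1.1 Contribution

We answer the first question with a formula and the second in the negative.

**A formula for the optimal power.** We define the reconstructable core by a submodular optimization problem involving the conditional covariance of the features given the knockoffs.

- If the core contains a fraction $\kappa$ of the non-nulls, the optimal power at level $q$ is $\min\{(1-\kappa)/(1-q),\,1-\kappa/2\}$. This holds uniformly over covariance matrices and $S$-matrices, up to a constant factor in the signal-to-noise ratio and an arbitrarily small slack (Theorem 2.1).
- A best-subset statistic achieves the corresponding lower bound without knowing the covariance, the support or the coefficient distribution (Theorem 2.2).
- The MVR and ME losses each bound the size of the core, but both can be infinite when the core is negligible (Proposition 2.3).

**A computational reconstruction effect.** We apply the formula to SDP knockoffs in factor models.

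- The optimal power jumps from zero to one at $n=4^{(1+o(1))m/k}$ (Theorem 3.2).
- Under a standard cryptographic assumption, polynomial-time statistics discover only $O(k\log p)+o(m)$ non-nulls at any polynomial sample size (Theorem 3.3). Least squares with MVR knockoffs has full power in the same problem, so the choice of knockoffs creates the hardness.

### 1.2 Notation

Logarithms are natural, so one bit is $\log 2$. We write $|x|$ for the Euclidean norm, $\odot$ for the entrywise product and $\preceq$ for the positive semidefinite order. For a set $J$, $x_J$ is a subvector and $B_J$ is a set of columns. For a symmetric matrix $Q$, $Q_J$ is the principal submatrix. Bold matrices have $n$ independent rows.

### 1.3 Review of model-X knockoffs

Let $X\sim N(0,\Sigma)$ in $\mathbb R^p$ with $\Sigma$ invertible. Gaussian knockoffs are specified by $S=\mathrm{diag}(s)$ with $0\preceq S\preceq2\Sigma$, through
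$$[X,\tilde X]\sim N(0,G_S),\qquad G_S=\begin{bmatrix}\Sigma&\Sigma-S\\ \Sigma-S&\Sigma\end{bmatrix}.$$
SDP knockoffs minimize $\sum_j|1-s_j/\Sigma_{jj}|$. MVR knockoffs minimize $L_{\rm MVR}=\sum_j1/\mathrm{Var}(X_j\mid X_{-j},\tilde X)$. ME knockoffs, first considered by Gimenez and Zou (2019), minimize the mutual information $I(X;\tilde X)$.

A *feature statistic* is a possibly randomized map $W=w([\mathbf X,\tilde{\mathbf X}],y)\in\mathbb R^p$ such that swapping $\mathbf X_j$ with $\tilde{\mathbf X}_j$ negates $W_j$ and fixes the other coordinates. The filter selects $\hat S=\{j:W_j\ge\hat t\}$. Here $\hat t$ is the smallest nonzero $t\in\{|W_j|\}$ satisfying
$$1+\#\{j:W_j\le-t\}\le q\,\#\{j:W_j\ge t\},$$
and $\hat t=\infty$ if there is none.

Throughout, $\mathcal N\subset[p]$ is a set of $m$ non-nulls, and
$$y=\mathbf X\beta+z,\qquad z\sim N(0,I_n),\qquad \beta_j/\tau\overset{\rm iid}{\sim}\nu\ \ (j\in\mathcal N),\qquad\beta_j=0\ \ (j\notin\mathcal N).$$
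The law $\nu$ is symmetric and sub-Gaussian and has a bounded density. Examples are the normal law and the uniform law used by Spector and Janson. We set $\mathrm{Power}(w)=\mathbb E|\hat S\cap\mathcal N|/m$, averaging over $\beta$ and the data. A statistic may depend on $(\Sigma,S,\mathcal N,\tau,\nu)$, but it does not observe $\beta$.

### 1.4 Related literature

Most power analyses of knockoffs concern a particular statistic (Liu and Rigollet, 2019; Ke et al., 2020; Wang and Janson, 2020). The closest results about whole classes of statistics are those of Spector and Janson (2022), Li and Fithian (2021) and Spector and Fithian (2022). We compare with these in Section 2.4, once our theorem is stated.

Our arguments borrow from several areas.

- The core is analogous to the complement of the maximum decodable set of users in a multiple-access channel (Motahari and Khandani, 2007). That theory uses long, independently drawn codewords. Here each feature contributes a single sign through a fixed matrix.
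- The vanishing of posterior overlap inside the core is an all-or-nothing phenomenon, of the kind proved for random measurements by Reeves et al. (2019) and Niles-Weed and Zadik (2021).
- To handle arbitrary matrices, we adapt the container method (Kleitman and Winston, 1982; Balogh et al., 2015) to log-determinants.
- The hardness proof uses the lossiness technique of Peikert and Waters (2008), in the form that Micciancio and Peikert (2013) applied to knapsack functions. Vafa and Vaikuntanathan (2025) give lattice-based hardness results for related problems with Gaussian inputs.

### 1.5 Outline

Section 2 defines the core and states the power formula. Section 3 treats factor models and computation, and Section 4 discusses limitations. The proofs are in the appendices.

## 2 Conditional entropy determines the power of knockoffs

### 2.1 The reconstructable core

Let
$$V=\mathrm{Cov}(X_{\mathcal N}\mid\tilde X_{\mathcal N})=2S_{\mathcal N}-S_{\mathcal N}(\Sigma_{\mathcal N})^{-1}S_{\mathcal N}.$$
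Suppose that we replace the features in $J\subset\mathcal N$ by their knockoffs and refit the true model. By exchangeability, the residual variance increases by $\beta_J^\top V_J\beta_J$. When this is negligible, the reconstruction condition in Theorem 2.3 of Spector and Janson (2022) holds in an approximate form.

Heuristically, the probability of this event over $\beta$ is about $\det(I+n\tau^2V_J)^{-1/2}$, while a set $T$ offers $2^{|T|}$ choices of $J$. Comparing the two quantities leads to our definition.

**Definition 2.1 (Reconstructable core).** For a matrix $Q\succeq0$ indexed by $\mathcal N$, let
$$H_Q(T)=\tfrac12\log\det(I+Q_T),\qquad T\subset\mathcal N .$$
The *core* $K_a(Q)$ at price $a>0$ is the largest maximizer of $a|T|-H_Q(T)$. We write $\kappa_a(Q)=|K_a(Q)|/m$.

The quantity $H_{tV}(T)$ is the conditional entropy of $X_T$ given the knockoffs, measured at resolution $t^{-1/2}$. Since $H_Q$ is submodular, the core is well defined and can be found by submodular minimization. It shrinks as $Q$ increases or $a$ decreases (Lemma A.1).

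### 2.2 Main result for general Gaussian designs

Define
$$\pi_q(\kappa)=\min\Big\{\frac{1-\kappa}{1-q},\ 1-\frac\kappa2\Big\}.$$

**Theorem 2.1.** *Fix $\nu$, $q\in(0,1)$ and $\epsilon\in(0,1/2)$. There is a constant $C=C(\nu,q,\epsilon)$ such that the following holds for all $p,\Sigma,S,\mathcal N,\tau$ and $n$. If $m\ge C$, $n\ge Cm$ and $n\tau^2s_j\ge C$ for all $j\in\mathcal N$, then*
$$\pi_q\Big(\kappa_{\log2+\epsilon}\big(n\tau^2V/C\big)\Big)-\epsilon\ \le\ \sup_w\mathrm{Power}(w)\ \le\ \pi_q\Big(\kappa_{\log2-\epsilon}\big(Cn\tau^2V\big)\Big)+\epsilon .$$

The proof explains the form of $\pi_q$. Almost all non-nulls outside the core can be told apart from their knockoffs. Inside the core, no statistic does appreciably better than tossing coins. The correct signs outside the core let the filter tolerate some errors, so it can also accept some of those coin tosses, of which half are positive.

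The upper bound extends to the noisy single-index responses $f(X\beta+z,U)$ of Spector and Janson, since these can be simulated from the linear response.

The supremum in Theorem 2.1 includes statistics that know $\mathcal N$. The next result removes this knowledge. Put $V^\circ=\mathrm{Cov}(X_{\mathcal N}\mid\tilde X)$ and $\ell=\log(ep/m)$.

**Theorem 2.2.** *There are a constant $C=C(\nu,q,\epsilon)$ and a feature statistic $w_{\rm BS}$, whose only tuning parameters are $m,q,\epsilon$, with the following property. If $m\ge C$, $n\ge Cm\ell$ and $n\tau^2s_j\ge C\ell$ for all $j\in\mathcal N$, then*
$$\mathrm{Power}(w_{\rm BS})\ge\pi_q\Big(\kappa_{\log2+\epsilon}\big(n\tau^2V^\circ/(C\ell)\big)\Big)-\epsilon .$$

We have $V^\circ\preceq V\preceq\chi V^\circ$ whenever $\chi=2\lambda_{\max}(\Sigma)/\min_js_j$ is finite (Appendix A.1). Ignorance of the support therefore costs at most a factor $\chi\ell$ in the signal-to-noise ratio.

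**Example 2.1 (Equicorrelated blocks).** Let $\Sigma$ consist of equicorrelated blocks with fixed correlation $\rho\in[1/2,1)$, so that SDP knockoffs have $S=2(1-\rho)I$. On a block with $b$ non-nulls,
$$V=v\,\mathbf 1\mathbf 1^\top/b,\qquad v=\frac{4(1-\rho)\rho b}{1-\rho+\rho b}\asymp1.$$
The objective $a|T|-\frac12\log(1+tv|T|/b)$ is convex in $|T|$, so these non-nulls lie all inside or all outside $K_a(tV)$. They lie inside exactly when $2ab\ge\log(1+tv)$. Thus, as $n\tau^2\to\infty$, the critical number of non-nulls per block is $(1+o(1))\log_4(n\tau^2)$.

### 2.3 The MVR and ME losses bound the core

Each loss of Spector and Janson controls the size of the core.

**Proposition 2.3.** *Let $Q$ be $tV$ or $tV^\circ$, and let $K=K_a(Q)$.*

1. *Every $j\in K$ has $\mathrm{Var}(X_j\mid X_{-j},\tilde X)\le e^{2a}/t$. Hence $|K|\le e^{2a}L_{\rm MVR}/t$.*
2. *We have $|K|\,\big(\frac12\log(t\lambda_{\min}(\Sigma))-a\big)\le I(X;\tilde X)$.*
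3. *If at most $r$ eigenvalues of $Q$ are smaller than $e^{4a}$, then $|K|\le2r$.*

Part 2 gives the ME loss an operational meaning: it bounds the number of discoveries that reconstruction can destroy. Part 3 shows that neither loss needs to be finite.

**Example 2.2 (Harmless exact reconstruction).** Let $\Sigma$ have unit diagonal and all correlations equal to $-3/(4(p-1))$, so that $\Sigma\mathbf 1=\mathbf 1/4$. Every feasible $S$ has $\sum_js_j\le p/2$, with equality only if $(2\Sigma-S)\mathbf 1=0$. Hence the SDP solution is $S=I/2$.

For these knockoffs $\sum_j(X_j+\tilde X_j)=0$, so *every* feature is exactly reconstructable. However, $\mathrm{Cov}(X\mid\tilde X)=I-\Sigma^{-1}/4$ has only one eigenvalue below $3/4$. The core then has at most two elements once $n\tau^2$ is large, and the optimal power tends to one as $m$, $n/m$ and $n\tau^2$ diverge.

### 2.4 Relationship with the literature

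Theorem 2.4 of Spector and Janson (2022), in its block form, proves powerlessness for equicorrelated blocks with more than about $\sqrt n$ features. Their statistics may know $\beta$ but must be permutation invariant, whereas ours are unrestricted but do not know $\beta$. Neither result implies the other. Our formulation applies to designs with no symmetry and has a matching lower bound.

Li and Fithian (2021) bound the power of all fixed-X knockoff methods when most $s_j$ are forced to be small. Their bound holds even for an analyst who knows the signs of $\beta$, so it does not detect reconstruction. Our assumption $n\tau^2s_j\ge C$ sets their failure mode aside.

Liu and Rigollet (2019) characterize the consistency of debiased lasso statistics through the diagonal of $G_S^{-1}$. Example 2.2 shows that this diagonal does not govern the best statistic.

Spector and Fithian (2022) recast knockoffs as inference from masked data, a viewpoint that we use. They identify an asymptotically Bayes-optimal statistic under a local dependence condition. Theorem 2.1 instead evaluates the optimal power in terms of $(\Sigma,S)$, and it needs no dependence condition.

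## 3 Reconstruction is also a computational barrier

### 3.1 A sharp threshold for SDP knockoffs in factor models

Fix $\rho\in(1/2,1)$ and $s_0\in(0,1]$. In this section $p\to\infty$, $m=\lceil s_0p\rceil$, $\tau=1$, and
$$\Sigma=\frac\rho k\,\Gamma\Gamma^\top+(1-\rho)I,\qquad \log p\ll k\ll p ,$$
where $\Gamma\in\mathbb R^{p\times k}$ has independent standard normal entries. Power is computed conditionally on $\Gamma$.

The following lemma is a version of the recovery theorem for minimum trace factor analysis of Saunderson et al. (2012).

**Lemma 3.1.** *With probability tending to one, the unique SDP solution is $S=2(1-\rho)I$.*

Thus SDP knockoffs keep the factors and negate the idiosyncratic noise.

**Theorem 3.2.** *Use SDP knockoffs, and suppose that $n/m\to\infty$.*

1. *If $\limsup\,(k/m)\log_4n<1$, then $\sup_w\mathrm{Power}(w)\to0$ in probability.*
2. *If $\liminf\,(k/m)\log_4n>1$, then $\sup_w\mathrm{Power}(w)\to1$ in probability, even among statistics that do not depend on $\Gamma$ or $\mathcal N$.*

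For instance, with $k=p^{0.99}$ factors, no polynomial sample size gives SDP knockoffs any power.

### 3.2 Efficient statistics cannot reach the threshold

The statistic $w_{\rm BS}$ searches over exponentially many models. We show that no efficient statistic can replace it.

**Assumption 3.1 (Learning with errors).** Let $r=r(k)\ge k$ be any polynomially bounded sequence of primes. Let $\mathsf A\in\mathbb Z_r^{k\times k}$ be uniform, and let $\mathsf s,\mathsf e\in\mathbb Z^k$ have independent $N(0,k)$ entries rounded to the nearest integer. Then polynomial-size circuits have negligible advantage in distinguishing $(\mathsf A,\mathsf A\mathsf s+\mathsf e\bmod r)$ from uniform.

This is the normal form (Applebaum et al., 2009) of the problem of Regev (2009). Its hardness is supported by quantum reductions from worst-case lattice problems.

We call a statistic *efficient* if it is computed by randomized polynomial-size circuits from $\Gamma$ and the data, rounded to polynomially many bits. The circuits may depend on $\mathcal N$.

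**Theorem 3.3.** *Suppose that Assumption 3.1 holds and that $\nu$ is uniform or normal. Suppose that $k\ge p^{1/b}$ and $n\le p^b$ for some constant $b$. Then, with SDP knockoffs, every efficient statistic satisfies*
$$\mathbb E\,\mathrm{Power}(w)\le C_q\,\frac{k\log p}{m}+o(1),$$
*where $C_q$ depends only on $q$.*

Take $\nu$ uniform, $k=\lceil\gamma m/\log p\rceil$ and $n=\lceil p^{2/\gamma}\rceil$, for a small constant $\gamma$. Three things then hold in the same regression problem.

- With SDP knockoffs, exhaustive search has power tending to one, by Theorem 3.2.
- With SDP knockoffs, efficient statistics have expected power at most $C_q\gamma+o(1)$. This remains true at every larger polynomial sample size.
- With MVR knockoffs, least squares has power tending to one, by Theorem 3.1 of Spector and Janson (2022), since $\lambda_{\min}(\Sigma)\ge1-\rho$.

## 4 Discussion

Conditional entropies of subsets determine what some statistic can discover. Large conditional variances, which MVR knockoffs target, ensure that least squares can discover it. Theorem 3.3 shows that the first kind of guarantee does not by itself yield an efficient procedure.

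Our results have several limitations. The constant in Theorem 2.1 is large, so the theorem locates transitions and does not describe power curves at moderate signal strength. It excludes non-nulls with $s_j=0$, which SDP solutions can produce. Theorem 3.3 is conditional, concerns the exact SDP solution, and leaves open the range $m/\log p\ll k\ll m$.

The formula also suggests a new construction. The map $S\mapsto V$ is matrix concave, so $\max_T\{|T|\log2-H_{tV}(T)\}$ is a convex function of $S$. It would be interesting to learn whether minimizing it helps in practice.

## A Proofs for Section 2

### A.1 Basic properties of the core and the filter

We use two standard tail bounds.

- If $z$ is standard normal and $0\preceq P\preceq I$, then $z^\top Pz\le2\,\mathrm{tr}P+3x$ with probability at least $1-e^{-x}$ (Laurent and Massart, 2000).
- An $n\times d$ standard normal matrix with $d\le n$ has largest singular value at most $\sqrt n+\sqrt d+\sqrt{2x}$ and smallest singular value at least $\sqrt n-\sqrt d-\sqrt{2x}$. Each bound holds with probability at least $1-e^{-x}$ (Davidson and Szarek, 2001).

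We also use the ridge identity
$$v^\top(I+BB^\top)^{-1}v=\min_u\{|v-Bu|^2+|u|^2\}.\tag{1}$$

The vectors $(X+\tilde X)/2$ and $(X-\tilde X)/2$ are independent, with covariances $A=\Sigma-S/2$ and $D=S/2$. Minimizing $\mathrm{Var}(Xx-\tilde X(2u-x))$ over $u$ gives
$$x^\top\mathrm{Cov}(X\mid\tilde X)\,x=4\min_u\{(x-u)^\top A(x-u)+u^\top Du\}.\tag{2}$$
The same formula holds for $V$, with $A_{\mathcal N}$ and $D_{\mathcal N}$. Taking $u=0$ or $u=x$ gives upper bounds on $V$, and $A\preceq(\chi-1)D$ gives a lower bound on $V^\circ$:
$$4A_{\mathcal N}/\chi\preceq V^\circ\preceq V\preceq4A_{\mathcal N},\qquad V\preceq4D_{\mathcal N}.\tag{3}$$

**Lemma A.1.** *The increment $H_Q(T\cup\{j\})-H_Q(T)$, for $j\notin T$, is nonnegative, nonincreasing in $T$ and nondecreasing in $Q$. The core is well defined, and $K_{a'}(Q')\subset K_a(Q)$ whenever $Q\preceq Q'$ and $a'\le a$.*

*Proof.* Write $Q=B^\top B$, where $B$ has columns $b_j$. By the Schur complement formula, the increment equals
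$$\tfrac12\log\min\{x^\top(I+Q)x:\ x_j=1,\ \mathrm{supp}(x)\subset T\cup\{j\}\}=\tfrac12\log\big(1+b_j^\top(I+B_TB_T^\top)^{-1}b_j\big).\tag{4}$$
This proves the first claim. If $K$ and $K'$ are any maximizers for $(a,Q)$ and $(a',Q')$, then
$$H_Q(K\cup K')-H_Q(K)\le H_{Q'}(K')-H_{Q'}(K\cap K')\le a'|K'\setminus K|\le a|K'\setminus K|.$$
So $K\cup K'$ is a maximizer for $(a,Q)$, which proves the other claims. ∎

*Proof of Proposition 2.3.* For $j\in K$, the increment at $T=K\setminus\{j\}$ is at most $a$. By (4), it is at least $\frac12\log(t\,\mathrm{Var}(X_j\mid X_{-j},\tilde X))$. This gives part 1.

Comparison with the empty set gives $a|K|\ge H_Q(K)$. Part 2 follows because
$$H_Q(K)\ge\tfrac12\log\det(tV^\circ_K)=\tfrac12\log\det(t\Sigma_K)-I(X_K;\tilde X).$$
For part 3, eigenvalue interlacing gives $H_Q(K)\ge2a(|K|-r)$. ∎

For a vector $W$, define
$$\mathrm{exc}(W)=\sup_{t>0}\Big[\tfrac{1+q}2\,\#\{j:W_j\ge t\}-\#\{j:W_j\le-t\}\Big]\ge0.$$

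**Lemma A.2.** *We always have $|\hat S|\le2\,\mathrm{exc}(W)/(1-q)$. If the signs of the nonzero $W_j$ are independent fair coins given the magnitudes, then $\mathbb E\,e^{c_q\mathrm{exc}(W)}\le2$ for a constant $c_q>0$.*

*Proof.* For the first claim, take $t=\hat t$. For the second, $\mathrm{exc}(W)$ is at most the maximum of a random walk with equally likely steps $(1+q)/2$ and $-1$. Choose $\lambda>0$ with $e^{\lambda(1+q)/2}+e^{-\lambda}=2$. Ville's inequality gives $\mathbb P(\mathrm{exc}(W)\ge x)\le e^{-\lambda x}$, so $c_q=\lambda/2$ works. ∎

Finally, we describe the masked data. Draw $\sigma\in\{\pm1\}^p$ uniformly and independently of everything else, and put
$$\mathbf M=(\mathbf X+\tilde{\mathbf X})/2,\qquad\mathbf\Delta=(\mathbf X-\tilde{\mathbf X})\,\mathrm{diag}(\sigma)/2,\qquad\theta=\sigma\odot\beta .$$
Then $\mathbf M,\mathbf\Delta,\theta,\sigma,z$ are independent. The rows of $\mathbf M$ and $\mathbf\Delta$ have covariances $A$ and $D$, and $\theta$ has the law of $\beta$. For any feature statistic,
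$$y=\mathbf M(\sigma\odot\theta)+\mathbf\Delta\theta+z,\qquad W=\sigma\odot W^*,\qquad W^*=w([\mathbf M+\mathbf\Delta,\mathbf M-\mathbf\Delta],y).\tag{5}$$

### A.2 Counting reconstructable sets

For $L\ge1$, call a random vector $g$ *$L$-regular* if its coordinates are independent and symmetric, have densities at most $L$, and satisfy $\mathbb Ee^{g_j^2/L}\le e$. If $g$ has at most $m$ coordinates, then $\mathbb P(|g|^2>2Lm)\le e^{-m}$. Call a set $J$ *$Q$-reconstructable* if $g_J^\top Q_Jg_J\le m$.

Both halves of Theorem 2.1 rest on the next lemma.

**Lemma A.3.** *For $\delta\in(0,1)$ and $L\ge1$ there is $C_0\ge1$ with the following property. Let $m\ge C_0$, let $Q\succeq0$ have at most $m$ rows, let $g$ be $L$-regular, and let $\mathcal E$ be any family of index sets. If $N$ is the number of $Q$-reconstructable members of $\mathcal E$, then*
$$\mathbb E\big[N\,\mathbf 1\{|g|^2\le2Lm\}\big]\le e^{-2m}+e^{\delta m}\max_T\ e^{-H_{Q/C_0}(T)}\,\#\{J\in\mathcal E:J\subset T\}.$$

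*Proof.* Choose $\alpha\in(0,1/2)$ so small that the binary entropy of $\alpha$ and the quantity $2L\alpha+\alpha\log(L\sqrt{2\pi/\alpha})$ are both at most $\delta/3$. Put $\lambda=8/\alpha$ and $C_0=2e^{2\lambda}/\delta$. Write $Q=B^\top B$.

*Step 1: Containers.* For $|R|\le\alpha m$, put
$$\Omega_R=I+B_RB_R^\top,\qquad T(R)=\{j:b_j^\top\Omega_R^{-1}b_j\le e^{2\lambda}\}\supset R .$$
There are at most $e^{\delta m/3}$ such sets $R$. For $T=T(R)$, the inequality $\log\det(I+M)\le\mathrm{tr}M$ gives
$$H_{Q/C_0}(T)\le\tfrac12\log\det\big(\Omega_R+B_TB_T^\top/C_0\big)\le H_Q(R)+\frac{me^{2\lambda}}{2C_0}\le H_Q(R)+\frac{\delta m}3.\tag{6}$$

*Step 2: Fingerprints.* Given $J$, start from $R=\emptyset$. While $J\not\subset T(R)$ and $|R|<\lfloor\alpha m\rfloor$, add to $R$ the least element of $J\setminus T(R)$. By (4), each step raises $H_Q(R)$ by more than $\lambda$. Since $\lfloor\alpha m\rfloor\ge\alpha m/2$, we end with a nonrandom set $R\subset J$ such that either $H_Q(R)\ge4m$ or $J\subset T(R)$.

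*Step 3: Integration over the fingerprint.* If $J$ is reconstructable and $|g|^2\le2Lm$, then $F=g_J^\top Q_Jg_J+|g_R|^2$ is at most $3Lm$. Given the other coordinates, $F$ is a nonnegative quadratic function of $g_R$ with leading matrix $I+Q_R$. The density of $g_R$ is at most $L^{|R|}$, so
$$\mathbb P(F\le3Lm)\le e^{2L\alpha m}\,\mathbb Ee^{-\alpha F/2}\le e^{2L\alpha m}\big(L\sqrt{2\pi/\alpha}\big)^{|R|}e^{-H_Q(R)}\le e^{\delta m/3-H_Q(R)} .$$
The sets $J$ with $H_Q(R)\ge4m$ contribute at most $2^me^{m/3-4m}\le e^{-2m}$ in total. Grouping the other sets by $R$ and applying (6) gives the second term. ∎

### A.3 Reconstruction is confined to the core

**Lemma A.4.** *For $\eta\in(0,1/2)$ and $L\ge1$ there is $C$ with the following property. Let $m\ge C$, let $Q\succeq0$ be $m\times m$, and let $g$ be $L$-regular. With probability at least $1-\eta$, every $Q$-reconstructable set $J$ satisfies $|J\setminus K_{\log2+\eta}(Q/C)|\le\eta m$.*

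*Proof.* Put $a=\log2+\eta$ and $\delta=\eta^2/4$. Let $C_1=3LC_0$, with $C_0$ from Lemma A.3, and let $Q^{(i)}=Q/C_1^i$. The numbers
$$\Psi_i=\max_T\{a|T|-H_{Q^{(i)}}(T)\}$$
are nondecreasing and lie in $[0,2m]$. Hence $\Psi_{i+1}-\Psi_i\le\delta m$ for some $0\le i<\lceil2/\delta\rceil$. Let $K=K_a(Q^{(i)})$. If $C\ge C_1^{\lceil2/\delta\rceil}$, then $K\subset K_a(Q/C)$, so it suffices to bound $|J\setminus K|$.

Write $Q^{(i)}=B^\top B$, and define
$$Q'=B_{K^c}^\top(I+B_KB_K^\top)^{-1}B_{K^c}.$$
Suppose that $J$ is $Q$-reconstructable and $|g|^2\le2Lm$. By (1),
$$g_{J\setminus K}^\top Q'_{J\setminus K}\,g_{J\setminus K}\le|B_Jg_J|^2+|g_{J\cap K}|^2\le3Lm .$$
So $J\setminus K$ is $Q'/(3L)$-reconstructable. On the other hand, every $T\subset K^c$ satisfies
$$\begin{aligned}H_{Q'/C_1}(T)&=\tfrac12\log\det\big(I+B_KB_K^\top+B_TB_T^\top/C_1\big)-H_{Q^{(i)}}(K)\\&\ge H_{Q^{(i+1)}}(K\cup T)-H_{Q^{(i)}}(K)\\&\ge\big(a|K\cup T|-\Psi_{i+1}\big)-\big(a|K|-\Psi_i\big)\ \ge\ a|T|-\delta m .\end{aligned}$$
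Apply Lemma A.3 to $Q'/(3L)$ and the family of subsets of $K^c$ with more than $\eta m$ elements. The failure probability is at most
$$e^{-m}+e^{-2m}+e^{2\delta m}\max_{|T|>\eta m}2^{|T|}e^{-a|T|}\le2e^{-m}+e^{-\eta^2m/2}.$$
This is at most $\eta$ for large $m$. ∎

### A.4 Signs inside the core cannot be recovered

**Lemma A.5.** *For $\eta\in(0,1/2)$ and $L\ge1$ there are $C,c>0$ with the following property. Let $m\ge C$, $B\in\mathbb R^{m\times m}$, $Q=B^\top B$ and $K=K_{\log2-\eta}(CQ)$. Let*
$$\xi=B(\sigma\odot g)+z,$$
*where $g$ is $L$-regular, $\sigma$ is uniform on $\{\pm1\}^m$, $z$ is standard normal, and the three are independent. Then every $v\in[-1,1]^K$ computed from $(g,\xi)$ and independent randomness satisfies*
$$\mathbb P\big(|\langle v,\sigma_K\rangle|>2\sqrt\eta\,m\big)\le e^{-cm}.$$

*Proof.* We may reveal $\sigma_{K^c}$ and subtract its contribution from $\xi$. From now on, $B,Q,g,\sigma$ are restricted to $K$. Let $x=\sigma\odot g$, which is $L$-regular. Put
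$$a=\log2-\eta,\qquad\delta=\eta^3/40,\qquad t_0=4L/\delta,\qquad t_1=1/(20C_0),$$
with $C_0$ from Lemma A.3.

*Step 1: The core has small effective dimension.* By the optimality of $K$ and Lemma A.1,
$$H_{tQ}(K)-H_{tQ}(T)\le a|K\setminus T|\qquad(T\subset K,\ t\le C).\tag{7}$$
The function $\phi(s)=H_{e^sQ}(K)$ is nonnegative, nondecreasing and convex, and $\phi(\log C)\le m$. Hence $\phi'(\log t_0)\le m/\log(C/t_0)$. The matrix $P=I-(I+t_0BB^\top)^{-1}$ has trace $2\phi'(\log t_0)$. So, for $C$ large,
$$\mathrm{tr}P\le\delta m,\qquad H_{t_0Q}(K)-H_{t_1Q}(K)\le\delta m.\tag{8}$$
Outside three events of probability at most $e^{-\delta m}$ each, we have $|x|^2\le2Lm$, $|z|^2\le5m$ and $z^\top Pz\le5\delta m$. We assume these bounds in Steps 2–4.

*Step 2: Individual posterior weights.* Let $f_\sigma$ be the density of $\xi$ given $(g,\sigma)$. The posterior weight of the sign vector that differs from $\sigma$ exactly on $J$ is proportional to
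$$\mathrm{LR}_J=\exp\big(\tfrac12|z|^2-\tfrac12|z+2B_Jx_J|^2\big).$$
By (1), $|z+2B_Jx_J|^2+4|x|^2/t_0\ge z^\top(I-P)z$. Therefore $\mathrm{LR}_J\le e^{4\delta m}$ for every $J$. If $|B_Jx_J|^2>20m$, then $|z|\le|B_Jx_J|/2$, and so $\mathrm{LR}_J\le e^{-20m}$.

*Step 3: The total weight.* Let $\bar f=2^{-|K|}\sum_{\sigma'}f_{\sigma'}$, and let $f_0$ be the density of $N(0,I+t_0BB^\top)$. Given $g$, the vector $\xi$ has density $\bar f$. By Markov's inequality, $\bar f(\xi)\ge e^{-\delta m}f_0(\xi)$ outside an event of probability $e^{-\delta m}$. By (1) again,
$$\log\frac{f_\sigma(\xi)}{f_0(\xi)}=H_{t_0Q}(K)+\tfrac12\xi^\top(I-P)\xi-\tfrac12|z|^2\le H_{t_0Q}(K)+\frac{|x|^2}{2t_0}.$$
Using (8) and $\mathrm{LR}_\emptyset=1$, we obtain
$$\sum_J\mathrm{LR}_J=2^{|K|}\frac{\bar f(\xi)}{f_\sigma(\xi)}\ge\max\{1,\ \Theta e^{-3\delta m}\},\qquad\Theta=2^{|K|}e^{-H_{t_1Q}(K)}.\tag{9}$$

*Step 4: Unbalanced sets have little weight.* Let $\mathcal E=\{J\subset K:\big||K|-2|J|\big|>\eta m\}$. Hoeffding's inequality gives $|\mathcal E|\le2^{|K|+1}e^{-\eta^2m/2}$. For $T\subset K$ and $u=|K\setminus T|$, (7) yields
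$$e^{-H_{t_1Q}(T)}\min\{2^{|T|},|\mathcal E|\}\le\Theta\min\{e^{-\eta u},\,2e^{u-\eta^2m/2}\}\le2\Theta e^{-10\delta m}.$$
The last step uses the first term when $u\ge\eta^2m/4$ and the second term otherwise.

Apply Lemma A.3 to $Q/20$ and $x$, followed by Markov's inequality. Outside an event of probability $e^{-\delta m}$, at most $e^{\delta m-2m}+2\Theta e^{-8\delta m}$ sets $J\in\mathcal E$ have $|B_Jx_J|^2\le20m$. By Step 2 and (9), the posterior mass of $\mathcal E$ is then at most
$$2^me^{-20m}+e^{5\delta m-2m}+2e^{-\delta m}\le4e^{-\delta m}.$$
We have excluded five events. So a fresh posterior draw $\sigma'$ satisfies
$$\mathbb P\big(|\langle\sigma,\sigma'\rangle|>\eta m\big)\le9e^{-\delta m}.\tag{10}$$

*Step 5: From overlaps to estimators.* Let $d=\lceil1/\eta\rceil$, and take conditionally independent posterior draws $\sigma^1,\dots,\sigma^d$. Each pair has the law of $(\sigma,\sigma')$. If $\langle v,\sigma^i\rangle>2\sqrt\eta\,m$ for all $i$, then Cauchy–Schwarz gives $|\sum_i\sigma^i|^2>4\eta d^2m$. If all pairwise overlaps are at most $\eta m$, then $|\sum_i\sigma^i|^2\le2\eta d^2m$. These two events are therefore disjoint. Jensen's inequality and (10) give
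$$\mathbb P\big(\langle v,\sigma\rangle>2\sqrt\eta\,m\big)^d\le9d^2e^{-\delta m}.$$
The same holds for $-v$. The lemma follows with $c=\delta/(2d)$. ∎

### A.5 Proof of Theorem 2.2

Let $\eta=\epsilon q(1-q)/20$, $Z=[X,\tilde X]$ and $\mathbf Z=[\mathbf X,\tilde{\mathbf X}]$. The vector $g=\beta_{\mathcal N}/\tau$ is $L$-regular for some $L=L(\nu)$.

*Step 1: The statistic.* A *model* is a set $\mathcal A\subset[2p]$ of size $m$ that contains at most one element of each pair $\{j,j+p\}$. There are at most $e^{2m\ell}$ models. Let $\hat{\mathcal A}$ minimize the residual sum of squares $\mathrm{RSS}(\mathcal A)$ from regressing $y$ on $\mathbf Z_{\mathcal A}$. Call $\mathcal A$ *plausible* if $\mathrm{RSS}(\mathcal A)\le\mathrm{RSS}(\hat{\mathcal A})+16m\ell$.

Let $\mathcal G$ be a largest subset of $\hat{\mathcal A}$ such that $|\mathcal G\setminus\mathcal A|\le\eta m$ for every plausible $\mathcal A$. Define $W$ as follows.

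- Set $W_j=2$ if $j\in\mathcal G$, and $W_j=-2$ if $j+p\in\mathcal G$.
- For the other pairs that meet $\hat{\mathcal A}$, draw $W_j$ independently and uniformly from $(-1,1)$.
- Set $W_j=0$ for all remaining pairs.

To make this antisymmetric, we run the computation with each pair of columns in lexicographic order and then restore the signs. We set $W_j=0$ if the two columns coincide, which almost surely happens only for nulls.

*Step 2: Plausible models predict well.* Let $\zeta_{\mathcal A}$ be the projection of $z$ onto the span of $\mathbf Z_{\mathcal A\cup\mathcal N}$. Take $C\ge64$, and apply the tail bounds of Appendix A.1 with $x=3m\ell$. With probability at least $1-2e^{-m\ell}$, every model satisfies
$$|\zeta_{\mathcal A}|^2\le16m\ell,\qquad|\mathbf Zv|^2\ge\tfrac n4\,v^\top G_Sv\quad\text{for all $v$ supported on }\mathcal A\cup\mathcal N.$$
Let $d_{\mathcal A}$ be the distance from $\mathbf X\beta$ to the span of $\mathbf Z_{\mathcal A}$. Then
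$$\mathrm{RSS}(\mathcal N)\le|z|^2,\qquad\mathrm{RSS}(\mathcal A)\ge|z|^2-16m\ell+\big(d_{\mathcal A}-4\sqrt{m\ell}\big)_+^2 .$$
Thus $\mathcal N$ is plausible, and every plausible $\mathcal A$ has $d_{\mathcal A}^2\le100m\ell$. With $\beta$ held fixed, it follows that
$$\mathrm{Var}(X\beta\mid Z_{\mathcal A})\le400m\ell/n.\tag{11}$$

*Step 3: Plausible models agree outside the core.* Let $\mathcal A$ be plausible, and let $J=\mathcal N\setminus\mathcal A$. Enlarge $\mathcal A$ to a set $\mathcal O$ with one element from each pair, using $j+p$ for each $j\in J$. Swapping suitable pairs outside $J$ turns $Z_{\mathcal O}$ into $\tilde X$ and fixes $X_J$. Hence
$$\mathrm{Var}(X\beta\mid Z_{\mathcal A})\ge\mathrm{Var}(X_J\beta_J\mid Z_{\mathcal O})=\beta_J^\top V^\circ_J\beta_J .$$
By (11), $J$ is $Q$-reconstructable for $Q=n\tau^2V^\circ/(400\ell)$. Let $K=K_{\log2+\epsilon}(n\tau^2V^\circ/(C\ell))$ and $\kappa=|K|/m$. For $C$ large, Lemmas A.4 and A.1 show that, outside an event of probability $\eta$,
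$$|(\mathcal N\setminus K)\setminus\mathcal A|\le\eta m\quad\text{for all plausible }\mathcal A.$$
The set $(\mathcal N\setminus K)\cap\hat{\mathcal A}$ is then a candidate for $\mathcal G$. Since $\mathcal N$ is plausible, we obtain
$$\gamma:=|\mathcal G|/m\ge1-\kappa-\eta,\qquad|\mathcal G\setminus\mathcal N|\le\eta m.\tag{12}$$

*Step 4: Few null pairs are used.* Let $J_0$ be the set of non-nulls whose pair does not meet $\hat{\mathcal A}$. The differences $X_j-\tilde X_j$ are independent of one another and of $X+\tilde X$. So the left side of (11) for $\hat{\mathcal A}$ is at least $\sum_{j\in J_0}s_j\beta_j^2/2$, which gives $\sum_{j\in J_0}g_j^2\le800m/C$.

By Hoeffding's inequality, outside an event of probability $\eta$, at most $\eta m/2$ coordinates have $|g_j|<\eta/(6L)$. For large $C$ this forces $|J_0|\le\eta m$. Hence at most $\eta m$ null pairs meet $\hat{\mathcal A}$.

*Step 5: The filter.* Put
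$$x=\min\Big\{\frac{1-\gamma}2,\ \frac{q\gamma-6\eta}{1-q}\Big\}.$$
If $x<0$, then (12) gives $\pi_q(\kappa)\le7\eta/(q(1-q))\le\epsilon$, and there is nothing to prove.

Otherwise choose $u\in[0,1]$ with $u(1-\gamma)/2=x$. We apply (12), Step 4 and Hoeffding's inequality for the uniform draws. Outside an event of probability $\eta$,
$$\#\{j\in\mathcal N:W_j>1-u\}\ge(\gamma+x-3\eta)m,\qquad1+\#\{j:W_j<u-1\}\le(x+3\eta)m .$$
The choice of $x$ ensures that $x+3\eta\le q(\gamma+x-3\eta)$. So the filter selects every $j$ with $W_j>1-u$. Since $\pi_q$ is decreasing and $1/(1-q)$-Lipschitz,
$$\gamma+x-3\eta\ge\pi_q(\kappa)-10\eta/(1-q)\ge\pi_q(\kappa)-\epsilon/2 .$$
The excluded events have total probability at most $4\eta\le\epsilon/2$. ∎

### A.6 Proof of Theorem 2.1

For the lower bound, apply Theorem 2.2 to the design $(X_{\mathcal N},\tilde X_{\mathcal N})$, for which $\ell=1$ and $V^\circ=V$. Set $W_j=0$ on the nulls.

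For the upper bound, fix $w$ and a small $\eta\le\epsilon$, and use the representation (5). In Steps 1 and 2, we restrict $\mathbf M,\mathbf\Delta,A,D,\theta,\sigma$ to $\mathcal N$.

*Step 1: A more informative experiment.* Condition on all columns of the masked matrices, including the null ones. Outside an event of probability $\eta$, we have $\mathbf M^\top\mathbf M\preceq4nA$ and $\mathbf\Delta^\top\mathbf\Delta\preceq4nD$. Put $t=8n\tau^2$, and consider the observations
$$g=\theta/\tau+e,\qquad\zeta=(tA)^{1/2}\big(\sigma\odot(g-e)\big)+z',$$
where $e\sim N(0,(tD)^{-1})$ and $z'\sim N(0,I_m)$ are independent of everything else.

If $B_1^\top B_1\preceq B_2^\top B_2$, then $B_1=OB_2$ for a contraction $O$. So $B_1x+N(0,I)$ can be simulated from $B_2x+N(0,I)$ without knowing $x$. We can therefore simulate $\sqrt2\,\mathbf\Delta\theta+N(0,I_n)$ from $g$, and $\sqrt2\,\mathbf M(\sigma\odot\theta)+N(0,I_n)$ from $\zeta$. Adding these and dividing by $\sqrt2$ produces $y$. Hence we may regard $W^*$ as a randomized function of $(g,\zeta)$.

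*Step 2: Decoupling.* Let $\mathbb P_0$ be the law under which $g$ and $e$ keep their marginals but are independent, with $\zeta$ and $W^*$ generated by the same rules. Under $\mathbb P_0$, the vector $\sigma\odot e$ is $N(0,(tD)^{-1})$ and is independent of $(g,\sigma)$. Whitening $\zeta$ gives $\xi=B(\sigma\odot g)+N(0,I_m)$, where
$$B=(I+A^{1/2}D^{-1}A^{1/2})^{-1/2}(tA)^{1/2}.$$
By (1) and (2), $B^\top B=tV/4=2n\tau^2V$. Since $\mathrm{Var}(e_j)\le1/(4C)$, the vector $g$ is $L$-regular for some $L=L(\nu)$.

Let $K$ and $c$ be the core and the constant from Lemma A.5. For $C$ large, $K$ contains $K_{\log2-\epsilon}(Cn\tau^2V)$. Define
$$R=\max_{u>0}\Big|\sum_{j\in K}\sigma_j\,\mathrm{sign}(W_j^*)\,\mathbf 1\{|W^*_j|\ge u\}\Big| .$$
Order $K$ by decreasing $|W_j^*|$, and apply Lemma A.5 to each initial segment. For large $m$, this gives $\mathbb P_0(R>2\sqrt\eta\,m)\le me^{-cm}\le e^{-cm/2}$.

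Writing $h$ for differential entropy, we have
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)=\sum_jI(g_j;e_j)=\sum_j\big[h(\theta_j/\tau+e_j)-h(\theta_j/\tau)\big].$$
Each summand tends to zero as $\mathrm{Var}(e_j)\to0$. Indeed, $h(\nu)$ is finite, second moments converge, and relative entropy with respect to $N(0,1)$ is weakly lower semicontinuous. So the divergence is at most $\eta cm/4$ for $C$ large.

The data processing inequality gives $\mathbb P(E)\le(\mathrm{KL}+\log2)/\log(1/\mathbb P_0(E))$ for every event $E$. Hence $\mathbb P(R>2\sqrt\eta\,m)\le\eta$. Removing the conditioning, we obtain $\mathbb ER\le4\sqrt\eta\,m$.

*Step 3: The filter.* Among the coordinates with $|W_j|\ge\hat t$, let $n_K^\pm$ count the positive and negative signs in $K$, and let $n_0^\pm$ count them among the nulls. The definitions of $\hat t$ and $R$ give
$$n_K^-+n_0^-\le q\,(n_K^++m-|K|+n_0^+),\qquad n_K^+-n_K^-\le R .$$
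Consequently
$$(1-q)\,n_K^+\le q(m-|K|)+R+\mathrm{exc}(W_{\mathcal N^c}),\qquad n_K^+\le(|K|+R)/2 .$$
Since $|\hat S\cap\mathcal N|\le n_K^++m-|K|$, it follows that
$$\frac{|\hat S\cap\mathcal N|}m\le\pi_q\Big(\frac{|K|}m\Big)+\frac{R+\mathrm{exc}(W_{\mathcal N^c})}{(1-q)m}.$$
By (5), the null coordinates of $\sigma$ are independent of $W^*$. So $\mathbb E\,\mathrm{exc}(W_{\mathcal N^c})\le1/c_q$ by Lemma A.2. Taking expectations, with $\eta$ small and then $C$ large, completes the proof. ∎

## B Proofs for Section 3

In this appendix, $\Gamma_T$ denotes the rows of $\Gamma$ indexed by $T$.

### B.1 Proof of Lemma 3.1

Let $P$ be the projection onto the orthogonal complement of the column space of $\Gamma$. Since $\log p\ll k\ll p$, with probability tending to one we have, uniformly in $j$,
$$\Sigma_{jj}=1+o(1),\qquad1-P_{jj}\le|\Gamma_{\{j\}}|^2/\lambda_{\min}(\Gamma^\top\Gamma)=o(1).$$
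The $j$th absolute row sum of $I-P\odot P$ is $1+P_{jj}-2P_{jj}^2=o(1)$. Hence $P\odot P$ is invertible, and the solution $\lambda$ of $(P\odot P)\lambda=(1/\Sigma_{jj})_j$ has positive entries.

Put $Y=P\,\mathrm{diag}(\lambda)P\succeq0$. Then $Y\Gamma=0$ and $Y_{jj}=1/\Sigma_{jj}$, so every feasible $S$ satisfies
$$0\le\mathrm{tr}\big(Y(2\Sigma-S)\big)=\sum_j\frac{2(1-\rho)-s_j}{\Sigma_{jj}} .$$
The SDP objective is therefore at least $\sum_j(1-2(1-\rho)/\Sigma_{jj})$. The feasible matrix $2(1-\rho)I$ attains this value, because $2(1-\rho)<\Sigma_{jj}$.

At any optimum the trace vanishes, so $P(2\Sigma-S)P$ has zero diagonal. This says that $(P\odot P)(2(1-\rho)\mathbf 1-s)=0$, which proves uniqueness. ∎

### B.2 Proof of Theorem 3.2

Fix $\delta\in(0,1)$. For a unit vector $v\in\mathbb R^k$ and a set $T\subset\mathcal N$ with $|T|\ge\delta m$, the variable $|\Gamma_Tv|^2$ is $\chi^2_{|T|}$. We have $\mathbb P(\chi^2_d\le xd)\le(ex)^{d/2}$, so some $c=c(\delta)\in(0,1)$ satisfies $\mathbb P(|\Gamma_Tv|\le2c\sqrt m)\le4^{-m}$.

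Take a union bound over the sets $T$ and over a $(c/3)$-net of the sphere, which has $e^{O(k)}$ points. With probability tending to one, we also have $\|\Gamma_{\mathcal N}\|\le3\sqrt m$. It follows that $\lambda_{\min}(\Gamma_T^\top\Gamma_T)\ge c^2m$ for all such $T$ simultaneously.

By Lemma 3.1, $A=(\rho/k)\Gamma\Gamma^\top$, $D=(1-\rho)I$ and $\chi=O(p/k)$. By (3), $V$ and $V^\circ$ have rank at most $k$ and norm at most $2$. Moreover, their submatrices on sets of size at least $\delta m$ have $k$ eigenvalues bounded away from zero. Thus, if $Q$ is any fixed positive multiple of $nV$ or $nV^\circ$,
$$H_Q(T)=\tfrac k2\log n+O(k)\quad\text{uniformly over }|T|\ge\delta m.\tag{13}$$

In case 2, $\frac k2\log n\ge(\log2+2\epsilon)m$ eventually, for all small $\epsilon$. The core at price $\log2+\epsilon$ has $H_Q(K)\le(\log2+\epsilon)m$, so (13) forces $|K|<\delta m$. Apply Theorem 2.2 and let $\epsilon,\delta\to0$.

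In case 1, $\frac k2\log n\le(\log2-2\epsilon)m$ eventually, for all small $\epsilon$. At price $a=\log2-\epsilon$, the core satisfies
$$a|K|-H_Q(K)\ge am-H_Q(\mathcal N)\ge\epsilon m-O(k).$$
Hence $|K|\ge\epsilon m/2$. Taking $\delta=\epsilon/2$ in (13) gives
$$a(m-|K|)\le H_Q(\mathcal N)-H_Q(K)=O(k)=o(m).$$
Since $\pi_q(1)=0$, Theorem 2.1 bounds the power by $\epsilon+o(1)$. ∎

### B.3 Proof of Theorem 3.3

We hide a matrix in the low-order digits of the loadings. When that matrix is uniform, we obtain the factor model. When it is pseudorandom, the masked data carry only $O(k\log p)$ bits about $\sigma$.

*Step 1: The reduction.* Let $r$ be a prime in $[n+p,2(n+p)]$, and let $\omega=p^{-5}$. The input consists of vectors $E_j\in\{0,\dots,r-1\}^k$ for $j\in\mathcal N$. Draw $\theta$ from the law of $\beta$. For $j\in\mathcal N$, draw $\gamma_j\sim N(0,I_k)$ and $U_j$ uniform on $[0,1)^k$. Define row $j$ of $\Gamma$ to be
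$$\frac\omega{\theta_j}\Big(N_j+\frac{E_j+U_j}r\Big),\qquad N_j=\lfloor\theta_j\gamma_j/\omega\rfloor,$$
where the floor is entrywise. The other rows are standard normal.

Next, draw $\mathbf F\in\mathbb R^{n\times k}$ with $N(0,1)$ entries and $\mathbf\Delta\in\mathbb R^{n\times p}$ with $N(0,1-\rho)$ entries. Put $\mathbf M=\sqrt{\rho/k}\,\mathbf F\Gamma^\top$. Draw $\sigma$ and $z$, and form $y$, $W^*$ and $W$ by (5). Run the filter on $W$, and accept with probability $|\hat S\cap\mathcal N|/m$.

With probability $1-o(1)$, all non-nulls have $p^{-2}\le|\theta_j|\le p$. On this event, every quantity that must be rounded has a polynomially bounded density. Computing with polynomially many extra bits therefore reproduces all rounded values with probability $1-o(1)$. So the experiment can be run by polynomial-size circuits, up to an error of $o(1)$.

*Step 2: Uniform input.* Suppose that the $E_j$ are independent and uniform. Given $\theta$, the entries of $\Gamma$ are independent. For $j\in\mathcal N$, the density of $\theta_j\Gamma_{ji}$ is the $N(0,\theta_j^2)$ density averaged over grid cells of length $\omega$. It is within $\omega/|\theta_j|\le p^{-3}$ of that normal law in total variation.

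There are at most $p^2$ entries. So $(\Gamma,\theta)$ is within $o(1)$ in total variation of a standard normal matrix and an independent coefficient vector. By Lemma 3.1, the acceptance probability is $\mathbb E\,\mathrm{Power}(w)+o(1)$.

*Step 3: Pseudorandom input.* Now let $E_j=\mathsf A\mathsf s_j+\mathsf e_j\bmod r$, with a common $\mathsf A$ and independent pairs $(\mathsf s_j,\mathsf e_j)$. Replace the $E_j$ by uniform vectors one at a time. Assumption 3.1 applies to each replacement, because $p$ and $r$ are polynomial in $k$. Hence the acceptance probability differs from that in Step 2 by $o(1)$.

Condition on all randomness except $\sigma$ and $z$, including the internal randomness of $w$. Then $W^*$ is a function of $y$. In turn, $y$ depends on $\sigma$ only through
$$\Gamma^\top(\sigma\odot\theta)=\omega x+\frac\omega r\sum_{j\in\mathcal N}\sigma_jU_j,\qquad x=\sum_{j\in\mathcal N}\sigma_j\Big(N_j+\frac{E_j}r\Big).$$
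The fractional part of $x$ is
$$r^{-1}\Big(\mathsf A\sum_j\sigma_j\mathsf s_j+\sum_j\sigma_j\mathsf e_j\bmod r\Big).$$
So $x$ is determined by the three integer vectors $\lfloor x\rfloor$, $\sum_j\sigma_j\mathsf s_j$ and $\sum_j\sigma_j\mathsf e_j$.

With probability $1-o(1)$ over the conditioning, these vectors have entries bounded by $p^7$ for every $\sigma$, and $\|\mathbf F\|^2\le nkp$. On that event, $x$ takes at most $p^{22k}$ values. Given $x$, compare the law of $y$ with the normal law obtained by dropping the $U_j$ term. This gives
$$I(\sigma;y)\le22k\log p+I(\sigma;y\mid x)\le22k\log p+\frac{\|\mathbf F\|^2}{2k}\cdot\frac{\omega^2km^2}{r^2}\le22k\log p+1 .$$

*Step 4: Little information implies few discoveries.* Under the product of the marginal laws of $\sigma$ and $y$, the signs of $W=\sigma\odot W^*$ are independent fair coins. Lemma A.2 and the Donsker–Varadhan inequality therefore give
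$$c_q\,\mathbb E\,\mathrm{exc}(W)\le I(\sigma;y)+\log2 .$$
By Lemma A.2 again, the acceptance probability on pseudorandom input is at most
$$\frac{2\,(22k\log p+2)}{c_q(1-q)\,m}+o(1).$$
Comparing this with Step 2 proves the theorem. ∎
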